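# Worst-Case Convergence Times for a Decentralized Algorithm Achieving Pareto Optimality: Monotone versus Pulsed Annealing

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Menon and Baras proved that the learning rule of Marden, Young and Pao converges in probability to welfare-maximizing actions when its noise decreases slowly enough. We determine how fast such a guarantee can be made. Consider $N$ agents with $m$ actions each, $M=m^N$ joint actions, interdependent payoffs in $[0,1/2]$ and noise levels at most $1/2$. The goal is to be within $\delta\le N/4$ of the optimal welfare, with probability $2/3$, in every such game. For fixed $m$ and large $N$, the best nonincreasing schedule takes $M^{(1+o(1))(N/2)(N/\delta-1)}$ steps. A schedule of isolated noise pulses takes at most $M^{(1+o(1))N/\delta+1}$ steps, and every schedule needs $M^{(1-o(1))N/\delta-1}$. For a fixed loss per agent, the rule is therefore polynomial in $M$ under pulses and superpolynomial under monotone annealing.**

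## I. INTRODUCTION

Payoff-based learning is meant for systems, such as wind farms, whose components can measure their own performance but have no model of how they affect each other. The rule of Marden, Young and Pao [1] asks only that the payoffs be interdependent. As its noise parameter $\varepsilon$ vanishes, its stationary distribution concentrates on the joint actions that maximize the sum of the payoffs. Menon and Baras [2] obtained convergence in probability by lowering $\varepsilon$ over time. Their paper leaves two questions open:

1) How small must a fixed $\varepsilon$ be?
2) How long does convergence take, and which schedule is best?

We answer both in the worst case over interdependent games, to leading order in the exponent, for payoffs in $[0,1/2]$ and noise at most $1/2$.

The obstacle to fast convergence is one that resistances do not record. Agents can become content one at a time, and those already content may take exponentially long to notice that the others are still searching. We build a game in which these waiting times multiply, favoring worthless joint actions by a factor of about $m^{N^2/2}$. A monotone schedule has to overcome this factor with very small noise. A pulsed schedule removes it, because partial agreements dissolve between pulses.

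Earlier quantitative work is of a different kind. Catoni [3] and Trouvé [4] found optimal annealing exponents for a fixed landscape as time grows. The factor above is a constant in that limit. Hu et al. [5] give upper bounds on the rate of a different payoff-based rule, and Gaveau et al. [6] study the rule of [1] numerically through an approximating chain. For simulated annealing, it is known that cooling need not be optimal over a finite horizon [7], [8].

Closest to our upper bound is the algorithm of Kiremitci, Donmez and Sayin [9]. It uses a broadcast bit to detect when all agents accept simultaneously. Such events sample joint actions with weights $\varepsilon^{-W}$, where $W$ is the welfare, so noise of about $M^{-1/\delta}$ resolves a welfare gap $\delta$. Our pulses produce the same sampling without communication and without changing the rule of [1]. To our knowledge, the bounds below and the resulting separation are new.

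Section II states the problem. Section III proves the lower bounds. Section IV gives schedules that match them and collects the results in Theorem 6.

### NOTATION

The number of actions $m\ge2$ is fixed. Terms $O(\cdot)$ and $o(1)$ refer to $N\to\infty$ and depend only on $m$. In particular, they are uniform in $\delta$, in the parameter $c$ below and in the schedule. "Large $N$" means $N\ge N_0(m)$.

## II. PROBLEM FORMULATION AND ALGORITHM

### A. Problem Statement

The joint action set is $\mathcal A=\mathbb Z_m^N$, of size $M=m^N$. Agent $i$ has a payoff $u_i:\mathcal A\to[0,1/2]$. Payoffs in $[0,1)$, as in [2], can be halved by each agent to fit this range. Put $W=\sum_iu_i$ and $W^*=\max W$. Let $\mathcal G_N$ be the class of such games that satisfy the interdependence condition of [1], [2].

*Assumption 1:* For each $a\in\mathcal A$ and each nonempty proper set $J$ of agents, some $i\notin J$ and some $a'_J$ satisfy $u_i(a'_J,a_{-J})\ne u_i(a)$.

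Fix $0<\delta\le N/4$ and put $\eta=\delta/N$. A joint action $a$ is *good* if $W(a)\ge W^*-\delta$, and *bad* otherwise.

### B. The Learning Rule of [1]

A *design* consists of a number $c>N$ and a deterministic *schedule* $\varepsilon_1,\varepsilon_2,\ldots\in(0,1/2]$. Each agent is content or discontent, and all start discontent. At time $t\ge1$ the agents do the following independently.

*Step 1:* A discontent agent picks a uniformly random action. A content agent repeats its action with probability $1-\varepsilon_t^c$. Otherwise it *experiments*, picking uniformly among its other actions.

*Step 2:* Agent $i$ observes $u_i(a_t)$, where $a_t$ is the joint action.

*Step 3:* A content agent whose action and payoff are both unchanged stays content. Every other agent *draws* a mood. It *accepts*, becoming content, with probability $\varepsilon_t^{1-u_i(a_t)}$. Otherwise it *rejects* and becomes discontent.

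The joint action and the moods form a Markov chain. A state is *locked* if everyone is content, and $D^0$ is the set of states in which everyone is discontent. Every locked state is left at time $t$ with the same probability
$$\kappa_t=1-(1-\varepsilon_t^c)^N.$$
For constant noise, the stationary distribution is unique [1]. The guarantee that we wish to quantify is the following.

**Theorem 1** ([2], Theorems 4 and 5): Under Assumption 1, if $\varepsilon_t$ decreases to $0$ and $\sum_t\varepsilon_t^c=\infty$, then $\mathbb P[W(a_t)=W^*]\to1$.

*Definition 2.1:* A design *succeeds at time $T$* if $\mathbb P[a_T\text{ is good}]\ge2/3$ in every game of $\mathcal G_N$.

- $T_{\rm all}$ is the least time at which some design succeeds.
- $T_{\rm mon}$ is the least time at which some design with a nonincreasing schedule succeeds.
- $\varepsilon_{\rm crit}$ is the supremum of the $\varepsilon\le1/2$ such that, for some $c>N$, the stationary probability of a good joint action is at least $2/3$ in every game of $\mathcal G_N$.

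The upper bounds use Assumption 1 through one estimate.

**Lemma 2.1:** Start from an unlocked state in which all agents outside a set $J$ are content. Let $\tau\ge1$ be the number of steps until some agent accepts, an agent outside $J$ draws, or the chain is in $D^0$. For any schedule, $\mathbb E\tau\le\min\{2m^{|J|},M\}$.

*Proof:* From $D^0$ we have $\tau=1$. Otherwise, before time $\tau$ the set $I$ of discontent agents is nonempty, proper, contained in $J$ and nondecreasing. At each step, with probability at least $m^{-|I|}$, its members play the deviation that Assumption 1 provides at the current joint action. Then either a content agent experiments or the payoff of a content agent changes. In both cases a content agent draws, which ends the wait or enlarges $I$. Hence $\mathbb E\tau\le\sum_{k=1}^{\min\{|J|,N-1\}}m^k$. ∎

## III. LOWER BOUNDS

### A. Games with One Good Joint Action

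Let $a^*=(0,\dots,0)$. Given functions $h_i:\mathcal A\to[0,1)$ and $0<\sigma\le1/4$, set
$$u_i(a^*)=\eta+\sigma,\qquad u_i(a)=\sigma h_i(a)\quad(a\ne a^*).\tag{1}$$
Only $a^*$ is good, and every move to or from $a^*$ makes all agents draw.

The *idealized chain* has the same rule for who draws, but its acceptance probability is $q_t=\varepsilon_t^{1-\eta}$ at $a^*$ and $\varepsilon_t$ elsewhere. For $u\le1/2$ we have $\partial_u\varepsilon^{1-u}\le\sqrt\varepsilon\ln(1/\varepsilon)\le1$. So the true and idealized chains can be coupled to agree for $T$ steps, except with probability $NT\sigma$. All computations in this section concern the idealized chain. Note that $q_t\le2^{-3/4}<0.6$.

Let $y_T$ be the probability of being locked at $a^*$ at time $T$. From any other state, the next joint action is $a^*$ with probability at most $1/2$. Therefore
$$\mathbb P[a_{T+1}=a^*]\le\tfrac12+y_T.\tag{2}$$

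Fix $T$. Time $s$ is a *change* if $s=1$ or $a_s\ne a_{s-1}$, and an *arrival* if in addition $a_s=a^*$. Let $\alpha_s$ be the probability of an arrival at $s$. Given such an arrival, let $F_s$ be the probability that $a_s=\dots=a_T$ and that the chain is locked at $T$. Splitting according to the last arrival gives $y_T=\sum_{s\le T}\alpha_sF_s$.

In the event defining $F_s$, each agent keeps picking $0$ until it accepts, and then does not experiment. Thus
$$F_s=\Bigg[\sum_{v=s}^Tm^{s-v}\,q_v\prod_{t=s}^{v-1}(1-q_t)\prod_{t=v+1}^T(1-\varepsilon_t^c)\Bigg]^N.\tag{3}$$
Put
$$S_s=\prod_{t=s+1}^T(1-\kappa_t),\qquad\phi(\varepsilon)=\min\{0.8,\;3\varepsilon^{1-\eta}\}.$$

**Lemma 3.1:** Let $s\le e\le T$, and suppose $\varepsilon_t\le\varepsilon\le1/2$ for $s\le t\le e$. The part of $F_s$ in which the chain is already locked at time $e$ is at most $S_s\phi(\varepsilon)^N$. In particular, $F_s\le0.8^NS_s$.

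*Proof:* This part is (3) with the sum stopped at $v=e$. For $N\ge3$ we have $1/(m(1-\varepsilon_t^c))\le0.6$. So the bracket is at most $S_s^{1/N}\,\mathbb E[0.6^{\,V-s};V\le e]$, where $V$ is the time of the first success in independent trials with probabilities $q_s,q_{s+1},\ldots$. Up to time $e$ these probabilities are at most $q=\varepsilon^{1-\eta}$. Comparison with a geometric variable bounds the expectation by $q/(0.4+0.6q)\le\phi(\varepsilon)$. ∎

### B. Monotone Schedules

The *ladder game* is (1) with
$$h_1(a)=h_2(a)=\frac{(\sum_ia_i)\bmod m}{m},\qquad h_j(a)=\tfrac12\mathbf 1[a_1=\dots=a_{j-1}]\quad(j\ge3),$$
where subscripts on $a$ denote agents.

This game satisfies Assumption 1. If $J$ omits agent 1 or agent 2, that agent notices any change of a single action. Otherwise let $j\ge3$ be the first agent outside $J$. Then $J$ can create or destroy agreement among agents $1,\dots,j-1$, which changes $u_j$.

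Define
$$\gamma=4^{-8m}/20,\qquad\Lambda_-=\big(\gamma m^{N/2-2}/4\big)^N,\qquad T_-=4^{-N}\Lambda_-^{N/\delta-1}.$$

**Theorem 2:** Let $N$ be large.

(i) Take the ladder game with $\sigma=1/(N^2T_-)$, and any design whose schedule on $[1,T_-]$ splits into at most $1.2^N$ intervals on which it is nonincreasing. Then $\mathbb P[a_t\text{ is good}]\le1/2+o(1)$ for all $1\le t\le T_-$.

(ii) $\varepsilon_{\rm crit}\le\Lambda_-^{-1/\delta}$.

One game thus defeats all monotone schedules, including those tuned to it, and it also withstands exponentially many reheatings. The proof shows that an arrival at $a^*$ is much more likely to be followed by a bad lock than by a good one.

Given $\varepsilon\le1/2$, let $k$ be the smaller of $N$ and the least integer $k_0$ with $m^{k_0-1}\ge8/\varepsilon$. Put
$$L=m^{k-1}<8m/\varepsilon,\qquad\psi(\varepsilon)=0.98^N(\gamma\varepsilon)^km^{(k-1)(k-2)/2}.$$

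**Lemma 3.2:** In the ladder game, suppose that $s+L\le T$ and that $\varepsilon/2\le\varepsilon_t\le\varepsilon$ for $s\le t\le s+L$. Given an arrival at $s$, with probability at least $S_s\psi(\varepsilon)$ the joint action $a^*$ is not played during $(s,T]$.

*Proof:* Generate the chain from independent variables for each agent $j$ and time $t$. These are a uniform action $U_{j,t}$, used when the agent is discontent, an experiment coin, and a uniform $V_{j,t}\in[0,1]$ that is compared with the acceptance probability.

Number the times in $(s,s+L]$ backwards, so that step $n$ is time $s+L+1-n$. Put $d_1=1$, $d_j=m^{j-2}$ for $2\le j\le k$, and $d_j=L$ for $j>k$. Let $j(n)\le k$ be the least $j\ge2$ with $m^{j-1}\ge n$. Consider four independent events:

(a) Agents $1,\dots,k$ reject at time $s$.

(b) For each $j$, the first $t>s$ with $V_{j,t}\le\varepsilon_t$ is a step $n$ with $1\le n\le d_j$.

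(c) At each step $n$, the variables $U$ of agents $1,\dots,j(n)$ are not all equal.

(d) No experiment coin succeeds during $(s,T]$.

Suppose all four hold. We have $d_i\le n$ whenever $i\le j(n)$. By induction in time, agents $1,\dots,j(n)$ therefore enter step $n$ discontent. By (c) they disagree, so $a^*$ is not played and the acceptance probability at that step is $\varepsilon_t$.

Everyone draws at time $s+1$, so each agent first accepts at the time named in (b). If $j\ge3$ and $n\le d_j$, then $j(n)\le j-1$, and so $h_j=0$ at step $n$. Hence agent $j$ sees no change of payoff after accepting. Agents 1 and 2 accept at time $s+L$. The chain is then locked away from $a^*$, and by (d) it stays there through $T$.

It remains to bound the four probabilities. Event (a) has probability at least $0.4^k$, and (d) has probability $S_s$. Event (c) has probability at least
$$\prod_{j=2}^k(1-m^{1-j})^{m^{j-1}}\ge4^{-k}.$$
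In (b), an agent $j\le k$ contributes a factor of at least $d_j(\varepsilon/2)(1-\varepsilon)^L\ge d_j\varepsilon4^{-8m}/2$. Agents $j>k$ exist only if $L\ge8/\varepsilon$, and each contributes at least $1-e^{-4}>0.98$. Multiplying, and using $\prod_{j\le k}d_j=m^{(k-1)(k-2)/2}$, gives the claim. ∎

**Lemma 3.3:** For large $N$ and $\Lambda_-^{-1/\delta}\le\varepsilon\le1/2$, we have $\phi(\varepsilon)^N\le0.9^N\psi(\varepsilon)$.

*Proof:* If $k=N$, then $\psi^{1/N}\ge0.98\,\gamma\varepsilon m^{N/2-2}$, while $\phi\le3\varepsilon\Lambda_-^{1/N}=0.75\,\gamma\varepsilon m^{N/2-2}$.

If $k<N$, then $m^{1-k}\le\varepsilon<8m^{2-k}$. It follows that
$$\psi^{1/N}\ge0.98\big(\gamma m^{-k/2-1}\big)^{k/N},\qquad\phi\le\min\{0.8,\;24m^{2-3k/4}\}.$$
Replacing $k/N$ by $1$ gives $\phi/\psi^{1/N}\le25m^{3-k/4}/\gamma$. This is at most $0.9$ once $k\ge k_1(m)$. For $k<k_1(m)$, the lower bound on $\psi^{1/N}$ tends to $0.98$ as $N\to\infty$, while $\phi\le0.8$. ∎

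*Proof of Theorem 2:* Suppose $[1,T]$ splits into $R$ intervals on which the schedule is nonincreasing. We bound $\sum_s\alpha_sF_s$ in four parts.

*Locks completed in a later interval.* Let $e$ be the end of the interval containing $s$. An unlocked state repeats its joint action with probability at most $1/2$. So the part of $F_s$ in which the chain is still unlocked at $e$ is at most $\min\{2^{s-e},0.8^N\}$. These parts sum to at most $R(N+2)0.8^N$. By Lemma 3.1, what remains of $F_s$ is at most $S_s\phi(\varepsilon_s)^N$.

*Cold times.* Each $s$ with $\varepsilon_s<\Lambda_-^{-1/\delta}$ contributes at most $3^N\Lambda_-^{1-N/\delta}$.

*Regular times.* Call $s$ regular if it is not cold and the hypotheses of Lemma 3.2 hold with $\varepsilon=\varepsilon_s$. The events "$s$ is the last time up to $T$ at which $a^*$ is played" are disjoint. Hence $\sum_{s\text{ regular}}\alpha_sS_s\psi(\varepsilon_s)\le1$. By Lemma 3.3, the regular times contribute at most $0.9^N$ in total.

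*Other times.* Within one interval, the times with $2^{-n-1}<\varepsilon_s\le2^{-n}$ are consecutive. All but the last $16m2^n$ of them satisfy the hypotheses of Lemma 3.2. The exceptions contribute at most
$$R\sum_{n\ge1}16m2^n\phi(2^{-n})^N\le144\,mR\,0.8^{N-2}\sum_{n\ge1}2^{-n/2}.$$

Adding the four parts,
$$y_T\le0.9^N+O(RN\,0.8^N)+3^N\Lambda_-^{1-N/\delta}\cdot\#\{s\le T:s\text{ is cold}\}.\tag{4}$$
This is $o(1)$ when $R\le1.2^N$ and $T\le T_-$. Part (i) follows from (2) and the coupling.

For constant $\varepsilon\ge\Lambda_-^{-1/\delta}$ there are no cold times. By (2) and (4), the idealized stationary probability of $a^*$ is then at most $1/2+o(1)$. The idealized chain has the same transition graph as the true one, so its stationary distribution is unique. It is therefore the limit of the true stationary distribution as $\sigma\to0$. This proves (ii). ∎

### C. Arbitrary Schedules

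**Theorem 3:** Let $N$ be large and $T_0=2^{-N}(M/N^6)^{N/\delta}$. There is a game in $\mathcal G_N$ in which every design has $\mathbb P[a_t\text{ is good}]\le1/2+o(1)$ for all $1\le t\le T_0$.

*Proof:* Use (1) with every $h_i$ injective and $\sigma=1/(N^2T_0)$. Assumption 1 holds, and all agents draw at every change. It suffices to show that $y_T=o(1)$ for $T\le T_0$.

Call a step *ordinary* if it is a change to a joint action other than $a^*$, and put $r=N^3$. After a change, each agent independently rejects with probability at least $0.4$. So any specified joint action comes next with probability at most $0.8^N$, and the next step is ordinary with probability at least $1-2\cdot0.8^N$. From an unlocked state, the next step is a change with probability at least $1/2$. Consequently, from any unlocked state,
$$\mathbb P[\text{steps }2,\dots,r\text{ are all ordinary}]\ge1/4.\tag{5}$$

Call an arrival at $s$ *late* if $s>r$ and the chain is unlocked throughout $[s-r,s-1]$. Otherwise call it *early*.

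*Early arrivals.* An early arrival at $s>r$ requires an experiment at some $t\in(s-r,s]$. For such $t$ we have $S_s\le2S_t$, since $(1-2^{-N})^{Nr}\ge1/2$. Also $\sum_t\kappa_tS_t=\sum_t(S_t-S_{t-1})\le1$. By Lemma 3.1, the early arrivals, including those with $s\le r$, contribute at most $3r\,0.8^N$ to $y_T$.

*The probability of a late arrival.* Let $w$ be the probability of being unlocked at $s-r$, and let $\beta_s$ be the probability that step $s$ is ordinary. By (5), $\beta_s\ge w/4$.

Cut $(s-r,s]$ into $N^2$ blocks of $N$ steps. Call a block *clean* if all its steps after the first are ordinary. By (5), the probability that every block starts unlocked and none is clean is at most $w(3/4)^{N^2}\le w/M$.

From its second step on, a clean block follows the auxiliary process in which all agents draw at every step with acceptance probability $\varepsilon_t$. In that process the agents are independent, and an agent's action is uniform once it has rejected. So, given any past, the probability that a block is clean and ends at a specified $b\ne a^*$ is at most
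$$(1/m+2^{2-N})^N\le2/M.$$
From then until it first plays $a^*$, the chain agrees with the chain whose acceptance probability is $\varepsilon_t$ everywhere. The latter is invariant under translations of $\mathbb Z_m^N$. Hence the probabilities of playing $a^*$ within $r$ further steps, summed over $b$, total at most $r$.

A union bound over the blocks shows that a late arrival at $s$ has probability at most
$$w(1+2N^2r)/M\le12N^5\beta_s/M.\tag{6}$$

*The contribution of late arrivals.* Let $F^0_s$ be (3) with each $q_t$ replaced by $\varepsilon_t$. It is the probability that an ordinary step at $s$ is the last change up to $T$ and that the chain is locked at $T$. Thus $\sum_s\beta_sF^0_s\le1$.

Put $\omega_v=m^{s-v}\prod_{t=s}^{v-1}(1-\varepsilon_t)\prod_{t=v+1}^T(1-\varepsilon_t^c)$, so that $\sum_v\omega_v\le2$. Since $q_t\ge\varepsilon_t$, Hölder's inequality gives
$$F_s\le\Big(\sum_v\omega_v\varepsilon_v^{1-\eta}\Big)^N\le2^\delta(F_s^0)^{1-\eta}\le K\max\{F^0_s,\;2^NK^{-N/\delta}\}$$
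for every $K>0$. Take $K=M/N^6$. By (6), the late arrivals contribute at most $(12/N)(1+T/T_0)\le24/N$. ∎

## IV. MATCHING SCHEDULES

### A. Constant Noise

Let $\Lambda_+=(16N)^Nm^{N(N+5)/2}$. The next theorem shows that the ladder game is the worst case to leading order.

**Theorem 4:** Let $N$ be large, $c>N$ and $\varepsilon_t\equiv\varepsilon=\Lambda_+^{-1/\delta}$. This design succeeds at time $\lceil80M^2\Lambda_+^{N/\delta-1}\rceil$. Moreover, $\varepsilon_{\rm crit}\ge\varepsilon$.

*Proof:* We may assume that some joint action is bad, so that $W^*>\delta$. In any step, some agent accepts with probability at most $N\sqrt\varepsilon\le N\Lambda_+^{-2/N}\le1/(32M)$. The wait in Lemma 2.1 therefore ends with an acceptance with probability at most $1/32$.

In the setting of that lemma, let $\tau'\ge1$ be the number of steps until the chain is locked, an agent outside $J$ draws, or the chain is in $D^0$. Restarting the lemma after each acceptance gives $\mathbb E\tau'\le4m^{|J|}$.

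An *excursion* runs from an unlocked state until the next visit to $D^0$ or to a locked state. Fix $a\in\mathcal A$ and put $p_i=\varepsilon^{1-u_i(a)}$. For $J\ne\emptyset$, consider the probability that an excursion ends locked at $a$ and that the agents who draw during it are exactly those in $J$. Let $g(J)$ be its maximum over unlocked starting states in which all agents outside $J$ are content. Put $g(\emptyset)=1$.

On this event, let $t$ be the first step at which some agent makes its last draw, and let $I$ be the set of agents that do so. Then $t\le\tau'$. Each $i\in I$ accepts at step $t$ while receiving $u_i(a)$, because its payoff does not change again. The rest of the excursion has conditional probability at most $g(J\setminus I)$. Summing over $t$ and $I$ gives
$$g(J)\le4m^{|J|}\sum_{\emptyset\ne I\subseteq J}g(J\setminus I)\prod_{i\in I}p_i.$$
Since $\sum_{j<k}\binom kj\,j!\le2\,k!$, induction on $k=|J|$ yields
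$$g(J)\le8^k\,k!\,m^{k(k+1)/2}\prod_{i\in J}p_i.\tag{7}$$

Excursions from $D^0$ are independent and identically distributed. Each ends in a good lock with probability at least $\varepsilon^{N-W^*}/M$, which is the chance of locking at a given maximizer in one step. By (7), each ends in a bad lock with probability at most $M8^NN!\,m^{N(N+1)/2}\varepsilon^{N-W^*+\delta}$. The second bound is at most $2^{-N}$ times the first. So the first lock reached from $D^0$ is bad with probability at most $2^{-N}$.

By Wald's identity, the mean time to lock from any unlocked state is at most $H=8M^2\varepsilon^{\delta-N}$. Note that
$$HN\varepsilon^c\le8NM^2/\Lambda_+\le2^{-N}.$$
At time $\lceil10H\rceil$ the joint action is good unless no lock has occurred, the first lock was bad, or someone has experimented. These events have total probability at most $0.1+12\cdot2^{-N}<1/3$. This proves the first claim.

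For the second, all locked states have the same holding time distribution, with mean at least $1/(N\varepsilon^c)$. The long-run fraction of time spent unlocked is therefore at most $2^{-N}$. When a lock is left, an acceptance occurs before $D^0$ is reached with probability at most $(1+M)/(32M)\le1/16$. Whatever the past, the next lock is thus good with probability at least $15/16-2^{-N}$. The stationary probability of a good lock is at least $(1-2^{-N})(15/16-2^{-N})>2/3$. ∎

### B. Pulsed Noise

The *pulsed schedule* consists of rounds $k=1,2,\ldots$. Round $k$ begins with a *pulse*, a single step with noise
$$\theta_k=\min\{1/2,\;k^{-1/c}\}.$$
It continues with a *pause* of $\ell_k=2M\lceil\log_2(2(k+1)^2)\rceil$ steps with noise $(4N\ell_k(k+1)^2)^{-2}$.

This schedule tends to zero and satisfies $\sum_t\varepsilon_t^c=\infty$. It does not depend on $\delta$, on a horizon or on the payoffs.

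**Theorem 5:** Let $N\ge2$ and $c>N$. Let $n\ge j\ge2^c$ be integers with $K:=j^{\delta/c}/M\ge N$. Under the pulsed schedule, in every game of $\mathcal G_N$ and at every time $t$ of round $n$,
$$\mathbb P[a_t\text{ is bad}]\le j^{-1/(2c)}+\frac{N+1}{K}+2\Big(\frac jn\Big)^N+\frac{N+11}{j}.\tag{8}$$
In particular, $\mathbb P[W(a_t)=W^*]\to1$ in every such game.

*Proof:* Again we may assume $W^*>\delta$. Call a pause *quiet* if nobody accepts or experiments during it and, in case it starts unlocked, it ends in $D^0$.

The probability of an acceptance or an experiment in pause $k$ is at most $\frac12(k+1)^{-2}$. Apply Lemma 2.1, with $J$ the set of all agents, and Markov's inequality to successive stretches of $2M$ steps. The wait in that lemma outlasts the pause with probability at most $\frac12(k+1)^{-2}$. Hence pause $k$ is quiet except with probability $(k+1)^{-2}$.

At the start of round $k$, let $g_k$, $b_k$, $w_k$ and $d_k$ be the probabilities of a good lock, a bad lock, an unlocked state and $D^0$. Then $w_k-d_k\le k^{-2}$.

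Let $k\ge j$. From $D^0$, the pulse locks the chain at $a$ with probability exactly $\theta_k^{N-W(a)}/M$. Let $\lambda_k$ be the sum of these probabilities over good $a$. Then
$$\lambda_k\ge\theta_k^{N-W^*}/M\ge K/k,$$
and the sum over bad $a$ is at most $\theta_k^{N-W^*+\delta}\le\lambda_k/K$.

From a lock, the pulse causes an experiment with probability $\rho_k=1-(1-1/k)^N$. This satisfies $\rho_k\le N/k\le\lambda_kN/K\le\lambda_k$. Given an experiment, the chain is locked after the pulse only if the experimenters accept, which has probability at most $\sqrt{\theta_j}$. These observations give
$$\begin{aligned}
b_{k+1}&\le(1-\rho_k)b_k+\rho_k\sqrt{\theta_j}+d_k\lambda_k/K+2k^{-2},\\
g_{k+1}&\ge(1-\rho_k)g_k+d_k\lambda_k-k^{-2},\\
w_{k+1}&\le(1-\lambda_k)w_k+\lambda_kN/K+2k^{-2}.
\end{aligned}$$
The terms in $d_k$ cancel in $b_{k+1}-g_{k+1}/K$. Iterate from $j$ to $n$, using $\prod_{k=j}^{n-1}(1-\rho_k)\le(j/n)^N$ and $\sum_{k\ge j}k^{-2}\le2/j$. We obtain
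$$b_n\le\frac1K+\sqrt{\theta_j}+\Big(\frac jn\Big)^N+\frac6j,\qquad w_n\le\frac NK+\Big(\frac jn\Big)^N+\frac4j.$$
A good lock survives round $n$ except with probability $(N+1)/j$. This proves (8).

For the last claim, choose $\delta$ so small that every good joint action is a maximizer. Then take $j=\lceil\sqrt n\rceil$ and let $n\to\infty$. ∎

### C. The Worst-Case Times

**Theorem 6 (Optimal Guarantees):** Fix $m\ge2$. For interdependent games with payoffs in $[0,1/2]$ and noise levels in $(0,1/2]$, uniformly in $0<\delta\le N/4$ as $N\to\infty$,
$$\log_M\frac1{\varepsilon_{\rm crit}}=\frac1\delta\Big(\frac N2+O(\log N)\Big),\qquad\log_MT_{\rm mon}=\Big(\frac N\delta-1\Big)\Big(\frac N2+O(\log N)\Big),$$
$$\Big|\log_MT_{\rm all}-\frac N\delta\Big|\le1+O\Big(\frac{\log N}{\delta}\Big).$$

*Proof:* Both $\log_M\Lambda_-$ and $\log_M\Lambda_+$ equal $N/2+O(\log N)$, and $N/\delta-1\ge3$. Theorems 2 and 4 therefore give the first two statements. Theorem 3 gives the lower bound on $T_{\rm all}$.

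For the upper bound, apply Theorem 5 with $c=N+1$ and $j=\lceil(N^2M)^{c/\delta}\rceil$. Then $j\ge2^c$, $K\ge N^2$ and $j^{-1/(2c)}\le m^{-N/(2\delta)}\le1/4$. So (8) is at most $1/4+o(1)$ from round $2j$ onward. That round starts by time $O(Mj\log j)$, whose logarithm to base $M$ is at most $1+N/\delta+O((\log N)/\delta)$. ∎

## V. CONCLUSIONS

To leading order in the exponent, no monotone annealing schedule improves on a well-chosen constant noise level in the worst case. Pulsing the noise reduces the exponent by a factor of order $N$. For example, at $\delta=N/4$ monotone annealing needs $M^{3N/2-O(1)}$ steps in a game where every joint action but one has almost no welfare. The pulsed schedule needs at most $M^{5+o(1)}$ steps in every game of $\mathcal G_N$, and it keeps the convergence guarantee of [2].

The lower bounds concern the rule of [1] with noise at most $1/2$, and not all payoff-based rules. The ladder game relies on payoffs that ignore most deviations, which Assumption 1 permits but generic games do not have. The pulsed schedule uses the value of $M$. We leave open the remaining factor of $M^{\pm1}$ in $T_{\rm all}$, and whether a different acceptance function can remove the ladder effect under constant noise.
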